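\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A counting proof of joint asymptotic normality for fractional pairwise log-difference estimators of the Weibull parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Vila and Quintino on the joint asymptotic normality of the fractional pairwise log-difference (FPLD) estimators of the Weibull shape and scale. The proof covers every fractional order $r>0$ and every weight $a\in\R$. Up to a quadratic term, the estimation error is an average over pairs of observations, and one counting inequality shows that the moments of such an average are asymptotically Gaussian. No Hoeffding decomposition is made, and no central limit theorem or law of large numbers is invoked. The same count gives strong consistency. With one further estimate, it also gives convergence of all moments of the normalized error, and hence of its mean squared error matrix.
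\end{abstract}

%------------------------------------------------
\section{Introduction}
%------------------------------------------------

The two-parameter Weibull law is a basic model for lifetimes. Its maximum likelihood estimator has to be computed numerically, which has sustained an interest in estimators given by explicit formulas.

\citet{Menon1963} obtained such estimators from the mean and variance of the logarithms of the data. \citet{Sadani2019} used U-statistics of order two. \citet{VQa} placed both constructions in the FPLD family, indexed by an order $r>0$ and a weight $a\in\R$. They proved strong consistency (their Theorem~1) and joint asymptotic normality (their Theorem~2). The latter is their main result and the basis of their criterion for choosing $(a,r)$.

The existing argument goes through projections. \citet{VQa} decompose each of two U-statistics into a linear part and a degenerate part, and discard the degenerate parts by variance bounds. They carry the linear parts through two successive Taylor expansions and then apply the multivariate central limit theorem. For consistency they appeal separately to the strong law for U-statistics. \citet{VQb} prove asymptotic normality in the Fr\'echet model in the same way. One could instead quote the general theorems of \citet{Hoeffding1948} on functions of U-statistics, but that only moves the projection argument into the citation.

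Our aim is to prove both theorems from one elementary observation. Expand the $m$th power of a centered sum over pairs of observations. A term can have nonzero mean only if each of its $m$ pairs meets another one. It then involves at most $3m/2$ observations, and equality forces the pairs to be matched two by two. The number of such matchings is the $m$th moment of the standard normal law.

The argument has two steps. First, we prove this count, which replaces the decompositions, the bounds on their degenerate parts, the central limit theorem and the strong law. Second, we write one exact identity for the estimation error, in which all the nonlinearity is a fixed function of one real variable. Each theorem then takes a few lines. As a supplement, we obtain convergence of all moments, which is not proved by \citet{VQa}.

The techniques are classical, and we claim only their use in this problem. The count is the analogue for pairs of the Chebyshev--Markov moment proof of the central limit theorem. For moment and cumulant proofs of normality for sums with this kind of dependence, see \citet{Noether1970} and \citet{Janson1988}. Moments of U-statistics are studied in much greater detail by \citet{EK2019} and \citet{LP2025}. The passage from fourth moments to almost sure convergence is Cantelli's. For $r=1$, the device of absorbing the shape correction into the kernel of the scale estimator is already in \citet{Sadani2019}.

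Section~\ref{sec:model} contains the model, the count and the error identity. Consistency is proved in Section~\ref{sec:consistency} and the main theorem in Section~\ref{sec:joint}. Section~\ref{sec:moments}, which is not needed for either, treats the moments. Section~\ref{sec:conclusion} comments on the scope of the method.

%------------------------------------------------
\section{Model and estimators}
\label{sec:model}
%------------------------------------------------

Fix $k,\lambda,r>0$ and $a\in\R$. The observations $X_1,X_2,\ldots$ are independent, with $\Prob(X_i>x)=\exp\{-(x/\lambda)^k\}$ for $x>0$. Put
\[
Y_i=k\log(X_i/\lambda),
\]
and let $Y$ have the same law. Then ${\rm e}^{Y}$ is standard exponential. The density of $Y$ is $\exp(y-{\rm e}^y)\leqslant{\rm e}^{-|y|}$, so all its moments are finite. For a symmetric measurable function $h$ on $\R^2$ and $n\geqslant2$, write
\[
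\bar h_n\coloneqq\binom n2^{-1}\sum_{1\leqslant i<j\leqslant n}h(Y_i,Y_j).
\]

\begin{lemma}\label{lem:count}
Suppose that $h(Y_1,Y_2)$ has mean zero and finite moments of all orders. Put $h^*(y)=2\E[h(y,Y)]$ and $\sigma^2=\E[h^*(Y)^2]$. Then every moment of $\sqrt n\,\bar h_n$ converges to the corresponding moment of $N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
For a pair $e=\{i,j\}$ of distinct indices in $\{1,\ldots,n\}$, write $h_e=h(Y_i,Y_j)$. For a fixed integer $m\geqslant1$,
\begin{equation}\label{eq:expand}
\E[(\sqrt n\,\bar h_n)^m]
=\frac{2^m}{n^{m/2}(n-1)^m}\sum_{e_1,\ldots,e_m}\E[h_{e_1}\cdots h_{e_m}].
\end{equation}
The terms are uniformly bounded, by H\"older's inequality, and $O(n^v)$ of the lists $(e_1,\ldots,e_m)$ involve exactly $v$ distinct indices. Hence the lists with $v<3m/2$ contribute $o(1)$.

If some pair in a list is disjoint from all the others, the term is zero by independence. In any other list, let $d_i$ be the number of positions $\ell$ with $i\in e_\ell$. Each pair contains an index with $d_i\geqslant2$, so
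\[
v=\sum_{\ell=1}^m\sum_{i\in e_\ell}\frac1{d_i}\leqslant m\left(1+\frac12\right).
\]
Equality means that each pair has one index of its own and shares its other index with exactly one other pair. That is, $m$ is even and the list splits into $m/2$ couples $\{i,j\},\{i,j'\}$ on disjoint triples of indices. Conditioning on $Y_i$ shows that each couple has $\E[h_{\{i,j\}}h_{\{i,j'\}}]=\sigma^2/4$, so the term equals $(\sigma/2)^m$.

To form such a list, we match the positions in one of $(m-1)!!$ ways and choose the indices in one of $n(n-1)\cdots(n-3m/2+1)$ ways. Thus \eqref{eq:expand} tends to $(m-1)!!\,\sigma^m$ for even $m$, and to $0$ for odd $m$.
\end{proof}

%------------------------------------------------
\subsection{Pairwise estimators of the shape and scale parameters}
%------------------------------------------------

Let $\gamma$ be Euler's constant, and set
\[
w_a(x,y)=a\min\{x,y\}+(1-a)\max\{x,y\}
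=\frac{x+y}2+\left(\frac12-a\right)|x-y|,
\]
\[
c_r=2\Gamma(r+1)\sum_{j=1}^\infty\frac{(-1)^{j-1}}{j^r},
\qquad
\theta_a=(1-2a)\log(2)-\gamma.
\]
Denote by $U_{n,r}$ and $V_{n,a}$ the averages over $1\leqslant i<j\leqslant n$ of $|\log(X_i)-\log(X_j)|^r$ and $w_a(\log(X_i),\log(X_j))$, respectively. Almost surely $U_{n,r}>0$, and the FPLD estimators of \citet{VQa} are
\begin{equation}\label{eq:estimators}
\widehat k_r=\left(\frac{c_r}{U_{n,r}}\right)^{1/r},
\qquad
\widehat\lambda_{a,r}=\exp\left\{V_{n,a}-\frac{\theta_a}{\widehat k_r}\right\}.
\end{equation}

We check that $c_r$ and $\theta_a$ are the correct centering constants. The difference $Y_1-Y_2$ is symmetric, and $\Prob(Y_1-Y_2>t)=\E[\exp(-{\rm e}^t{\rm e}^{Y_2})]=1/(1+{\rm e}^t)$. Therefore
\begin{equation}\label{eq:cr}
\E[|Y_1-Y_2|^r]
=2r\int_0^\infty\frac{t^{r-1}}{1+{\rm e}^t}\,{\rm d}t
=2r\sum_{j=1}^\infty(-1)^{j-1}\int_0^\infty t^{r-1}{\rm e}^{-jt}\,{\rm d}t
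=c_r.
\end{equation}
Here dominated convergence applies, because the partial sums of $\sum_j(-1)^{j-1}{\rm e}^{-jt}$ lie in $[0,{\rm e}^{-t}]$. Since $\E[Y]=\Gamma'(1)=-\gamma$ and $c_1=2\log(2)$, we also have
\begin{equation}\label{eq:theta}
\E[w_a(Y_1,Y_2)]=-\gamma+\left(\tfrac12-a\right)c_1=\theta_a.
\end{equation}

%------------------------------------------------
\subsection{An exact identity for the estimation error}
%------------------------------------------------

By \eqref{eq:cr} and \eqref{eq:theta}, Lemma~\ref{lem:count} applies to every linear combination of the kernels
\begin{equation}\label{eq:kernels}
p(x,y)\coloneqq\frac1r\left(1-\frac{|x-y|^r}{c_r}\right),
\qquad
q(x,y)\coloneqq w_a(x,y)-\theta_a+\theta_a\,p(x,y).
\end{equation}
Substituting $\log(X_i)=\log(\lambda)+Y_i/k$ in the definitions gives
\[
(k/\widehat k_r)^r=1-r\bar p_n,
\qquad
k\{V_{n,a}-\log(\lambda)\}=\bar q_n+\theta_a(1-\bar p_n).
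\]
Hence, by \eqref{eq:estimators},
\begin{equation}\label{eq:identity}
\Delta_n\coloneqq
\begin{pmatrix}\log(\widehat k_r)-\log(k)\\[1mm] \log(\widehat\lambda_{a,r})-\log(\lambda)\end{pmatrix}
=\begin{pmatrix}\bar p_n\\[1mm] \bar q_n/k\end{pmatrix}+\rho(\bar p_n),
\end{equation}
where
\[
\rho(u)\coloneqq
\begin{pmatrix}-u-r^{-1}\log(1-ru)\\[1mm] (\theta_a/k)\{1-u-(1-ru)^{1/r}\}\end{pmatrix},
\qquad u<1/r.
\]
The function $\rho$ is smooth and $\rho(0)=\rho'(0)=0$. So there is a constant $C>0$ such that
\begin{equation}\label{eq:rho}
|\rho(u)|\leqslant Cu^2\qquad\text{for }|u|\leqslant 1/(2r).
\end{equation}

%------------------------------------------------
\section{Consistency}
\label{sec:consistency}
%------------------------------------------------

The fourth moment in Lemma~\ref{lem:count} is enough for strong consistency.

\begin{theorem}[{\citealp[Theorem~1]{VQa}}]\label{thm:consistency}
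Let $r>0$ and $a\in\R$. Almost surely, $\widehat k_r\to k$ and $\widehat\lambda_{a,r}\to\lambda$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count}, $\E[\bar p_n^4+\bar q_n^4]=O(n^{-2})$. The series $\sum_n(\bar p_n^4+\bar q_n^4)$ thus has finite mean, so its terms tend to zero almost surely. By \eqref{eq:identity} and \eqref{eq:rho}, so does $\Delta_n$.
\end{proof}

%------------------------------------------------
\section{Joint asymptotic distribution}
\label{sec:joint}
%------------------------------------------------

Besides Slutsky's lemma, we use two general criteria for convergence in distribution, both in \citet[Sections~29 and~30]{Billingsley1995}.
\begin{itemize}
\item \emph{Method of moments.} If every moment of the real random variables $S_n$ converges to that of $N(0,\sigma^2)$, where $\sigma^2\geqslant0$, then $S_n\xrightarrow{d}N(0,\sigma^2)$.
\item \emph{Cram\'er--Wold device.} If $Z_n$ and $Z$ are random vectors in $\R^2$ and $t^\top Z_n\xrightarrow{d}t^\top Z$ for every $t\in\R^2$, then $Z_n\xrightarrow{d}Z$.
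\end{itemize}

Following \citet{VQa}, put $v_r(y)=\E[|y-Y|^r]$, $m_a(y)=\E[w_a(y,Y)]$ and
\[
\phi_r(y)=-\frac{2}{rc_r}\{v_r(y)-c_r\},
\qquad
\psi_{a,r}(y)=2\{m_a(y)-\theta_a\}+\theta_a\phi_r(y).
\]
Comparison with \eqref{eq:kernels} shows that $\phi_r=p^*$ and $\psi_{a,r}=q^*$, in the notation of Lemma~\ref{lem:count}.

\begin{theorem}[{\citealp[Theorem~2]{VQa}}]\label{thm:main}
Let $r>0$ and $a\in\R$. As $n\to\infty$,
\[
\sqrt n
\begin{pmatrix}\log(\widehat k_r)-\log(k)\\[1mm] \log(\widehat\lambda_{a,r})-\log(\lambda)\end{pmatrix}
\xrightarrow{d}N_2(0,\bSigma_{a,r}),
\]
with
\[
\bSigma_{a,r}=
\begin{pmatrix}
\E[\phi_r(Y)^2] & \E[\phi_r(Y)\psi_{a,r}(Y)]/k\\[1mm]
\E[\phi_r(Y)\psi_{a,r}(Y)]/k & \E[\psi_{a,r}(Y)^2]/k^2
\end{pmatrix}.
\]
\end{theorem}

\begin{proof}
Fix $t=(t_1,t_2)^\top\in\R^2$ and take $h=t_1p+t_2q/k$. Then $h^*=t_1\phi_r+t_2\psi_{a,r}/k$, so $\E[h^*(Y)^2]=t^\top\bSigma_{a,r}t$. By \eqref{eq:identity},
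\begin{equation}\label{eq:linear}
\sqrt n\,t^\top\Delta_n=\sqrt n\,\bar h_n+\sqrt n\,t^\top\rho(\bar p_n).
\end{equation}
The first term converges in distribution to $N(0,t^\top\bSigma_{a,r}t)$, by Lemma~\ref{lem:count} and the method of moments. The lemma also gives $\E[\sqrt n\,\bar p_n^2]\to0$, so $\bar p_n$ and $\sqrt n\,\bar p_n^2$ tend to zero in probability. By \eqref{eq:rho}, so does the second term. Slutsky's lemma and the Cram\'er--Wold device finish the proof.
\end{proof}

%------------------------------------------------
\section{Convergence of moments}
\label{sec:moments}
%------------------------------------------------

Convergence in distribution does not by itself control mean squared errors. Since our proof computes moments, this stronger conclusion needs only a bound on $\rho(\bar p_n)$ outside the range of \eqref{eq:rho}. Write $\|Z\|_s=\E[|Z|^s]^{1/s}$.

\begin{proposition}\label{prop:moments}
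Let $r>0$ and $a\in\R$. Every mixed moment of $\sqrt n\,\Delta_n$ converges to the corresponding moment of $N_2(0,\bSigma_{a,r})$. In particular, $n\E[\Delta_n\Delta_n^\top]\to\bSigma_{a,r}$.
\end{proposition}

\begin{proof}
The variable $T_n=1-r\bar p_n$ is an average of variables distributed as $\xi=|Y_1-Y_2|^r/c_r$. Put $\log^-(x)=\max\{-\log(x),0\}$. For $s\geqslant1$, both $x^s$ and $\{\log^-(x)\}^s$ are convex on $(0,\infty)$, so
\[
\|T_n\|_s\leqslant\|\xi\|_s<\infty,
\qquad
\|\log^-(T_n)\|_s\leqslant\|\log^-(\xi)\|_s<\infty.
\]
The last norm is finite because $Y_1-Y_2$ has a bounded density. As $|\rho(\bar p_n)|$ is at most a constant times $1+T_n+T_n^{1/r}+\log^-(T_n)$, we obtain $\sup_n\|\rho(\bar p_n)\|_s<\infty$ for every $s\geqslant1$.

Outside the range of \eqref{eq:rho} we have $4r^2u^2>1$. Hence $|\rho(u)|\leqslant u^2\{C+4r^2|\rho(u)|\}$ for all $u<1/r$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:count} now give
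\[
\|\rho(\bar p_n)\|_s
\leqslant\|\bar p_n\|_{4s}^2\left\{C+4r^2\|\rho(\bar p_n)\|_{2s}\right\}=O(n^{-1}).
\]
In \eqref{eq:linear}, the second term therefore tends to zero in every $L^s$, while the first is bounded in every $L^s$. So the moments of $\sqrt n\,t^\top\Delta_n$ have the same limits as those of $\sqrt n\,\bar h_n$. The $m$th moment is a polynomial in $t$ of degree at most $m$, so convergence for all $t$ implies convergence of its coefficients. Up to binomial factors, these are the mixed moments.
\end{proof}

\begin{remark}
For joint tuning in finite samples, \citet[Section~6.2]{VQa} minimize $n^2\det\E[\Delta_n\Delta_n^\top]$. By Proposition~\ref{prop:moments}, this quantity converges for each fixed $(a,r)$ to their asymptotic criterion $\det\bSigma_{a,r}$. We make no claim about convergence of the minimizers.
\end{remark}

%------------------------------------------------
\section{Concluding remarks}
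\label{sec:conclusion}
%------------------------------------------------

We have derived the strong consistency and joint asymptotic normality of the FPLD estimators from Lemma~\ref{lem:count} and the identity \eqref{eq:identity}. No restriction on $k$, $\lambda$, $r$ or $a$ was added, and $\bSigma_{a,r}$ was not assumed nonsingular.

The direct count is available because the logarithm of a Weibull variable has moments of all orders. The projection method is more general: it needs only square-integrable kernels, and it also approximates the error by a sum of independent terms. Neither feature is required for the two theorems proved here.

\end{document}
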